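# Hypotheses Selection from Few Simulations, at Any Error Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Bergkvist, Damaschke and Lüthi showed that the best way to discard hypotheses under prescribed error probabilities is given by a linear program in $mn$ variables, for $n$ hypotheses and $m$ possible observations. They asked for a faster algorithm. We show that the exact problem is as hard as general linear programming, but that a nearly optimal strategy can be computed from a few random rows of the input.

Assume that we can simulate the hypotheses and evaluate likelihoods. Then $O(n\delta^{-2}\log(n/\beta))$ simulated observations yield, with probability $1-\beta$, a strategy that obeys all error bounds and misses the optimum by at most a fraction $\delta$ of the total weight of the hypotheses. This number depends neither on $m$ nor on the error bounds, however small they are. The result extends to finitely many nuisance values and to maximin tests. A second algorithm approximates the size of the selection within a factor $1+\delta$, if the error bounds may be exceeded by the same factor. For small $\delta$ and small error bounds, $\beta\le 1/n$, and selections of size between $6/\delta$ and $n/6$, both simulation counts are worst-case optimal up to constants among algorithms that see observations only through their likelihoods.

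**Keywords:** probabilistic inference, minimax confidence sets, rare events, sublinear algorithms, linear programming

## 1. Introduction

Suppose that one of $n$ hypotheses $H_j$, the *target*, has produced one of $m$ observations $O_k$, and let $p_{kj}=P(O_k|H_j)$. Every hypothesis has a weight $w_j$ and an error bound $\varepsilon_j$. Having seen the observation, we want to discard as much weight as possible, whatever the target is. If $H_j$ is the target, it may be discarded with probability at most $\varepsilon_j$. The remaining hypotheses form a confidence set of minimax expected size.

Bergkvist et al. (2006), motivated by diagnosis and protein structure prediction, wrote this task as a linear program. They left open whether a combinatorial algorithm can beat generic linear programming, and whether a gradient method reaches a worst-case prior in few iterations.

Two obstacles make these questions important beyond the original application. First, $m$ is astronomical as soon as an observation consists of many measurements, so that the program cannot be written down and one must resort to simulation. Second, the error bounds can be tiny. A five-sigma standard means $\varepsilon_j\approx 3\cdot10^{-7}$, and one must simulate $H_j$ millions of times to see a single error.

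Our main result is that neither $m$ nor the $\varepsilon_j$ need to enter the cost. Let $W$ be the total weight, $\varepsilon=\min_j\varepsilon_j$, and $\beta$ the permitted failure probability of the computation. We assume that hypotheses can be simulated and that the likelihoods of a simulated observation can be evaluated.

- A strategy that respects all error bounds and comes within $\delta W$ of the optimum can be computed from $O(\kappa\delta^{-2}\log(n/\beta))$ simulations, with $O(n)$ work for each (Section 3). Here $\kappa\le\min\{m,n\}$ measures how many hypotheses the data can tell apart. The algorithm need not know $\kappa$.

- If selections of expected weight $\sigma\le W$ are possible, then $O(n\min\{1/\varepsilon,W/\sigma\}\delta^{-2}\log(n/\beta))$ simulations give expected weight $(1+\delta)\sigma$ and errors $(1+\delta)\varepsilon_j$ (Section 4).

- Both counts are optimal in the worst case, up to constant factors, and so is the running time of the first algorithm. This holds for $\beta\le1/n$ and the parameter ranges in Section 5, among algorithms that examine observations only through their likelihoods.

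- The exact problem contains all matrix games, even with unit weights and any fixed common error bound. It has a strongly polynomial algorithm if and only if linear programming has one (Section 6).

- The first algorithm also computes nearly maximin tests between two finite families, at any level, without ever simulating the null hypothesis (Section 7).

In statistics, minimax expected size and its least favourable priors were studied by Evans et al. (2005). Bryan et al. (2007) and Schafer and Stark (2009) solve Monte Carlo approximations of the game, and Elliott et al. (2015) compute nearly optimal tests by multiplicative updates and importance sampling. Aradillas Fernández et al. (2025a) show that $O(\delta^{-2}\log n)$ rounds of multiplicative weights suffice for bounded risks, provided that Bayes rules and their risks can be computed. Their stochastic method for tests (2025b) simulates the null distributions, and its bound grows as the level tends to zero. Harrison (2012) and Berns (2024) use observations simulated under some hypotheses to calibrate tests of others. We know of no earlier bound on the simulation cost of near-minimax selection that is uniform in the error level, and of no matching lower bounds.

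Our tools come from online learning. We update the prior by a variant of Exp4 (Auer et al., 2002), whose variance term was related to a capacity by McMahan and Streeter (2009) and Eldowa et al. (2024). Lemma 3 is a form of the implicit exploration argument of Neu (2015). Adjusting thresholds by observed errors resembles the method of Gibbs and Candès (2021). Solving games by sampling goes back to Grigoriadis and Khachiyan (1995), and the potential in Section 4 follows Young (1995). The step that removes the error level is to build the damping of the importance weights into the strategy itself, where its cost can be charged to the error budget.

## 2. Strategies, Simulations, and Capacity

Let $P=(p_{kj})$, $n\ge2$, $w_j\ge0$, $W=\sum_jw_j>0$, and $0<\varepsilon_j\le1$. The parameters $\delta,\beta$ are in $(0,1)$.

**Definition 1** *A* strategy *is a matrix $X\in[0,1]^{m\times n}$, where $x_{kj}$ is the probability to discard $H_j$ upon $O_k$. Put $x_k=\sum_jw_jx_{kj}$. The* error *for $H_j$ is $\sum_kp_{kj}x_{kj}$, and $X$ is* feasible *if this is at most $\varepsilon_j$ for all $j$. The* exclusiveness *of $X$ is $\min_i\sum_kp_{ki}x_k$, and its* size *is $W$ minus its exclusiveness. We write $u^*$ for the largest exclusiveness of a feasible strategy, and $S^*=W-u^*$.*

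Comments:

(1) Our algorithms access $P$ by two operations. A *simulation* of $H_j$ returns a handle to a fresh observation $O_k$, drawn from column $j$. A *query* names a handle and an index $i$ and returns $p_{ki}$. Handles carry no other information. The output is a *predictor*, which maps a row $(p_{k1},\dots,p_{kn})$ to exclusion probabilities and thus defines a strategy. Simulations, queries, random draws and arithmetic operations have unit cost.

(2) Section 3 allows two extensions. The hypotheses may be partitioned into *groups* of at most $d$ members that must be discarded together, for instance because they differ only in a nuisance parameter. We then write $x_{kG}$ for the common exclusion probability in group $G$, and $w_G$ for its total weight. Furthermore, the minimum in the exclusiveness may be restricted to a nonempty set $I$ of targets. In the *basic problem*, $d=1$ and $I=\{1,\dots,n\}$.

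(3) Our upper bounds do not use that $m$ is finite. They hold for densities on any observation space, with integrals in place of sums over $k$.

For a prior $q$ on $I$, let $Q_k=\sum_iq_ip_{ki}$. The *capacity* of the instance is

$$\kappa=\sup_q\sum_{k:\,Q_k>0}\ \sum_{i\in I}\frac{q_ip_{ki}^2}{Q_k}.$$

It equals $1$ if all targets have the same distribution, and $|I|$ if they have disjoint supports.

**Proposition 2** *We have $\kappa\le\operatorname{rank}P\le\min\{m,n\}$.*

**Proof** Fix $q$. The matrix $M_{il}=\sum_{k:Q_k>0}p_{ki}q_lp_{kl}/Q_k$, indexed by the support of $q$, is stochastic and has rank at most $\operatorname{rank}P$. Its eigenvalues have modulus at most $1$, and its trace is the sum in the definition of $\kappa$. ■

Our algorithms proceed in rounds $\tau=1,\dots,T$. We write $E_\tau$ for expectation conditional on everything before round $\tau$.

**Lemma 3** *Let $\xi_\tau\ge0$ be determined by the end of round $\tau$, with $E_\tau\xi_\tau<\infty$, and let $\Lambda>0$. Each of the following holds with probability at least $1-e^{-\Lambda}$:*

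$$\sum_\tau E_\tau\frac{\xi_\tau}{1+\xi_\tau}\le\sum_\tau\ln(1+\xi_\tau)+\Lambda,\tag{1}$$

$$\sum_\tau\ln(1+\xi_\tau)\le\sum_\tau E_\tau\xi_\tau+\Lambda.\tag{2}$$

**Proof** We have $E_\tau\frac1{1+\xi_\tau}=1-E_\tau\frac{\xi_\tau}{1+\xi_\tau}\le\exp(-E_\tau\frac{\xi_\tau}{1+\xi_\tau})$ and $E_\tau(1+\xi_\tau)\le\exp(E_\tau\xi_\tau)$. Hence, in both cases, the exponential of the left sum minus the right sum has expectation at most $1$. Markov's inequality gives the claim. ■

## 3. Learning the Prior and the Thresholds

Bergkvist et al. (2006) showed that the best reply to a prior $q$ is a *knapsack strategy*. Apart from ties, it discards $H_j$ when $\varepsilon_jQ_k/p_{kj}$ exceeds some threshold $t_j$. The choice $t_j=1$ is always feasible by Markov's inequality, but it can be wasteful. We must learn how far $t_j$ may be lowered.

Discarding is useful only on observations that are likely under $Q$. Therefore the errors worth making can be measured by simulating from $Q$, even if they almost never occur under $H_j$.

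**Example 1** *Let $H_1$ and $H_2$ be normal distributions with variance $1$ and means $0$ and $5$. Let $q$ be concentrated on $H_2$, and let $\varepsilon_1\approx2.9\cdot10^{-7}$ be the probability that $H_1$ exceeds $5$. The best reply discards $H_1$ above $5$, which happens with probability $0.5$ under $Q$. The threshold $t_1=1$ discards only above $5.51$, with probability $0.30$. The region between these cutoffs is practically invisible under $H_1$, but it receives every fifth observation from $Q$.*

**Theorem 4** *Given simulations and queries, we can compute a predictor that, with probability at least $1-\beta$, is feasible, has exclusiveness at least $u^*-\delta W$, and is obtained from*

$$O\big((\kappa+d)\,\delta^{-2}\log(n/\beta)\big)$$

*simulations of targets in $I$. The algorithm never uses more than $O(n\delta^{-2}\log(n/\beta))$ simulations. It spends $O(n)$ time per simulation, and each later prediction takes $O(n)$ time.*

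We first describe one *run* of the algorithm, for a guess $K\ge d$ of the capacity. Scale the weights so that $W=1$, and set

$$\theta=\frac{\delta}{11},\qquad\eta=\frac\theta K,\qquad T=\Big\lceil\frac K{\theta^2}\ln\frac{8n^2}\beta\Big\rceil,\qquad\Lambda=\eta\theta T.$$

Then $\Lambda\ge\ln(8n^2/\beta)\ge\max\{2,\ln n\}$.

A *state* consists of positive numbers $v_i$ for $i\in I$ and $t_j$ for all $j$. Initially $v_i=1$, and $t_j=1/|G|$ for $j\in G$. The state defines the prior $q_i=v_i/\sum_lv_l$ and the following strategy. If $Q_k=0$, nothing is discarded. Otherwise let

$$L_{kj}=\frac{p_{kj}}{\varepsilon_jQ_k},\qquad s_{kG}=\sum_{j\in G}t_jL_{kj},\qquad r_{kG}=\begin{cases}1&\text{if }s_{kG}<1,\\0&\text{otherwise,}\end{cases}$$

$$x_{kG}=\frac{r_{kG}}{1+\eta\max_{j\in G}L_{kj}}.\tag{3}$$

Thus $r$ is a knapsack decision and $x$ is a damped version of it.

In each of $T$ rounds we draw a target from $q$ and simulate it, obtaining $O_k$ with probability $Q_k$. We read row $k$, put $\rho_i=\eta x_kp_{ki}/Q_k$, and update

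$$t_j\leftarrow t_j\,\frac{1+\eta r_{kG}L_{kj}}{1+\eta}\quad(j\in G),\qquad\qquad v_i\leftarrow\frac{v_i}{1+\rho_i}.\tag{4}$$

We also record $Z=\sum_iq_i\rho_i^2/(1+\rho_i)$, using the prior before the update.

The run is *accepted* if $\sum_\tau Z^\tau\le3\Lambda$. Its predictor picks a round uniformly at random, anew for each prediction. It uses the probabilities (3) from the start of that round, divided by $1+2\theta$.

The algorithm performs runs with $K=d,2d,4d,\dots$ It stops after the first run that is accepted or has $K\ge n$, and returns the predictor of that run.

**Proof** We analyse one run. We will invoke $2n+2$ or fewer inequalities that each fail with probability at most $e^{-\Lambda}$, and assume meanwhile that they hold.

*Errors:* Let $t_G=\sum_{j\in G}t_j$. By (4),

$$(1+\eta)\,t_G^{\tau+1}=t_G^\tau+\eta\,r_{kG}s_{kG}.\tag{5}$$

Since $t_G^1=1$ and $r_{kG}s_{kG}\le1$, we always have $t_G\le1$.

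For $j\in G$, let $e_j^\tau$ be the error for $H_j$ of the strategy in round $\tau$, divided by $\varepsilon_j$. Then $e_j^\tau=E_\tau[L_{kj}x_{kG}]$. Apply (1) to $\xi_\tau=\eta r_{kG}L_{kj}$. By (3) we have $\xi_\tau/(1+\xi_\tau)\ge\eta L_{kj}x_{kG}$, and by (4),

$$\sum_\tau\ln(1+\xi_\tau)=T\ln(1+\eta)+\ln\frac{t_j^{T+1}}{t_j^1}\le\eta T+\ln d\le\eta T+\Lambda.$$

As $\Lambda/\eta=\theta T$, it follows that

$$\sum_\tau e_j^\tau\le(1+2\theta)T.\tag{6}$$

Hence the predictor is feasible.

*Exclusiveness against the current priors:* Let $X^*$ be an optimal strategy. By the choice of $r_{kG}$,

$$r_{kG}(1-s_{kG})\ge x^*_{kG}(1-s_{kG}).$$

Feasibility of $X^*$ gives $E_\tau[x^*_{kG}s_{kG}]\le t_G^\tau$. Moreover $E_\tau x_k^*\ge u^*$, because $Q$ is a mixture of targets in $I$. The damping costs

$$r_{kG}-x_{kG}=\eta\,x_{kG}\max_{j\in G}L_{kj}\le\eta\sum_{j\in G}L_{kj}x_{kG}.$$

The expectation of the last expression is $\eta\sum_{j\in G}e_j^\tau$, which (6) controls whatever the $\varepsilon_j$ are.

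Let $U^\tau$ be the value of $x_k$ in round $\tau$, and let $Y^\tau=\sum_Gw_Gr_{kG}s_{kG}$. The preceding inequalities give

$$E_\tau[U^\tau-Y^\tau]\ge u^*-\sum_Gw_Gt_G^\tau-\eta\sum_Gw_G\sum_{j\in G}e_j^\tau.\tag{7}$$

Since $U^\tau-Y^\tau\in[-1,1]$, the Azuma–Hoeffding inequality shows that, except with probability $e^{-\Lambda}$,

$$\sum_\tau(U^\tau-Y^\tau)\ge\sum_\tau E_\tau[U^\tau-Y^\tau]-\sqrt{2T\Lambda},$$

and $\sqrt{2T\Lambda}\le\sqrt2\,\theta T$. Equation (5) telescopes to

$$\sum_\tau\Big(Y^\tau-\sum_Gw_Gt_G^\tau\Big)=\frac{1+\eta}\eta\sum_Gw_G(t_G^{T+1}-1)\ge-\frac2\eta\ge-\theta T.$$

By (6), the last term subtracted in (7) sums to at most $\eta d(1+2\theta)T\le1.2\,\theta T$. Altogether,

$$\sum_\tau U^\tau\ge(u^*-4\theta)T.\tag{8}$$

*Exclusiveness for every target:* Let $V=\sum_iv_i$. We have $\sum_iq_i\rho_i=\eta U^\tau$ and $\frac1{1+\rho}=1-\rho+\frac{\rho^2}{1+\rho}$. Thus $V^{\tau+1}/V^\tau=1-\eta U^\tau+Z^\tau$, and

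$$\ln v_i^{T+1}\le\ln V^{T+1}\le\ln n-\eta\sum_\tau U^\tau+\sum_\tau Z^\tau.$$

Let $u_i^\tau=\sum_kp_{ki}x_k$ for the strategy of round $\tau$, so that $E_\tau\rho_i=\eta u_i^\tau$. Inequality (2) with $\xi_\tau=\rho_i$ says that $-\ln v_i^{T+1}\le\eta\sum_\tau u_i^\tau+\Lambda$. If the run is accepted, we conclude with (8) that

$$\sum_\tau u_i^\tau\ge\sum_\tau U^\tau-\frac{5\Lambda}\eta\ge(u^*-9\theta)T\qquad\text{for all }i\in I.$$

Division by $1+2\theta$ loses at most another $2\theta$. Hence an accepted run has exclusiveness at least $u^*-\delta$.

*Acceptance:* Suppose that $K\ge\kappa$. Then $E_\tau Z^\tau\le\eta^2\kappa\le\eta\theta$. Also $0\le Z^\tau\le\eta\le1$, so that $Z^\tau\le\ln(1+2Z^\tau)$. Now (2) gives $\sum_\tau Z^\tau\le2\eta\theta T+\Lambda=3\Lambda$, and the run is accepted.

There are at most $1+\lceil\log_2n\rceil\le n$ runs. Hence all inequalities hold in all runs, except with probability $n(2n+2)\beta/(8n^2)\le\beta$. Since $\kappa\le n$, the algorithm then stops with an accepted run that has $K\le\max\{d,2\kappa\}$. In any case it stops with $K<2n$. The lengths of the runs grow geometrically, and a round takes $O(n)$ time. ■

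If $P$ is stored explicitly, tables for constant-time simulation can be prepared in $O(mn)$ time. Proposition 2 then yields the following.

**Corollary 5** *For the basic problem with a stored matrix of rank $r$, a feasible predictor with exclusiveness at least $u^*-\delta W$ is found in time $O(mn+rn\delta^{-2}\log(n/\beta))$, with probability at least $1-\beta$.*

## 4. Small Selections

If the data are very informative, then $S^*$ is far below $W$, and an additive loss of $\delta W$ is too crude. We now aim at relative accuracy in the size. There are two kinds of rare events to control, namely errors and exceptionally large selections. We damp whichever is cheaper to damp.

**Theorem 6** *Consider the basic problem, and let a number $\sigma>0$ with $S^*\le\sigma\le W$ be given. From*

$$O\big(n\min\{1/\varepsilon,\,W/\sigma\}\,\delta^{-2}\log(n/\beta)\big)$$

*simulations, with $O(n)$ time for each, we can compute a predictor that, with probability at least $1-\beta$, has errors at most $(1+\delta)\varepsilon_j$ and size at most $(1+\delta)\sigma$.*

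**Proof** Set

$$\theta=\frac\delta6,\qquad\eta=\theta\max\Big\{\varepsilon,\frac\sigma W\Big\},\qquad T=\Big\lceil\frac n{\eta\theta}\ln\frac{3n}\beta\Big\rceil,\qquad\Lambda=\frac{\eta\theta T}n.$$

Ignore rows of zeros, and let $\pi_{kj}=p_{kj}/\sum_lp_{kl}\le1$. In each round we simulate a uniformly random hypothesis. Then $E_\tau[\pi_{kj}f(k)]=\frac1n\sum_kp_{kj}f(k)$ for every $f$ fixed before the round.

We maintain numbers $a_j,b_j$, initially $1$. They define tentative decisions: let $r_{kj}=1$ if

$$\frac{b_jp_{kj}}{\varepsilon_j}<\frac{w_j}\sigma\sum_ia_ip_{ki},$$

and $r_{kj}=0$ otherwise. Put $z_k=\sum_jw_j(1-r_{kj})/\sigma$ and $g_{kj}=r_{kj}/\varepsilon_j$. After drawing $O_k$, we update

$$a_j\leftarrow a_j(1+\eta\pi_{kj}z_k),\qquad b_j\leftarrow b_j(1+\eta\pi_{kj}g_{kj}).$$

The potential $\Phi=\sum_j(a_j+b_j)$ has expected increase

$$\frac\eta n\sum_j\sum_kp_{kj}(a_jz_k+b_jg_{kj}).$$

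The tentative decisions minimize this double sum over all strategies. For an optimal strategy the double sum is at most $\Phi$, since $S^*\le\sigma$. Hence $E\,\Phi^{T+1}\le2ne^{\eta T/n}$. By Markov's inequality, except with probability $e^{-\Lambda}$,

$$\ln\Phi^{T+1}\le\eta T/n+2\Lambda.\tag{9}$$

Apply (1) to the $2n$ sequences $\eta\pi_{kj}z_k$ and $\eta\pi_{kj}g_{kj}$. The sums of logarithms are $\ln a_j^{T+1}$ and $\ln b_j^{T+1}$, which are bounded by (9). Write $\langle\cdot\rangle$ for the average over all rounds. After division by $\eta T/n$, and using $\pi_{kj}\le1$ in the first case, we get for every $j$

$$\Big\langle\sum_k\frac{p_{kj}z_k}{1+\eta z_k}\Big\rangle\le1+3\theta,\qquad\Big\langle\sum_k\frac{p_{kj}g_{kj}}{1+\eta\pi_{kj}g_{kj}}\Big\rangle\le1+3\theta.\tag{10}$$

The total failure probability is at most $(2n+1)e^{-\Lambda}\le\beta$. The predictor picks a random round and damps its tentative decisions in one of two ways.

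*Case $\eta=\theta\varepsilon$:* Keep $H_j$ with probability $(1-r_{kj})/(1+\eta z_k)$. By (10), the size is at most $(1+3\theta)\sigma$. The probability to discard $H_j$ is at most $r_{kj}+\eta z_k/(1+\eta z_k)$. Since $\eta\pi_{kj}g_{kj}\le\theta$, the two inequalities (10) bound the error by

$$(1+\theta)(1+3\theta)\varepsilon_j+\eta(1+3\theta)\le(1+2\theta)(1+3\theta)\varepsilon_j.$$

*Case $\eta=\theta\sigma/W$:* Discard $H_j$ with probability $x_{kj}=r_{kj}/(1+\eta\pi_{kj}g_{kj})$. By (10), the error is at most $(1+3\theta)\varepsilon_j$. The expected weight kept upon $O_k$ is

$$\sigma z_k+\eta\sum_jw_j\pi_{kj}x_{kj}/\varepsilon_j.$$

We have $\eta z_k\le\theta$ and $p_{ki}\pi_{kj}=\pi_{ki}p_{kj}\le p_{kj}$. Hence the expected weight kept under any target $H_i$ is at most

$$(1+\theta)(1+3\theta)\sigma+\eta W(1+3\theta)=(1+2\theta)(1+3\theta)\sigma.$$

In both cases the claim follows from $(1+2\theta)(1+3\theta)\le1+\delta$. ■

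**Corollary 7** *If all $\varepsilon_j\le1/2$, then $O(n\varepsilon^{-1}\delta^{-2}\log(n/(\beta\delta)))$ simulations give, with probability at least $1-\beta$, errors at most $(1+\delta)\varepsilon_j$ and size at most $(1+\delta)S^*$, without knowledge of $S^*$.*

**Proof** Let $w=\max_jw_j$. Then $w/2\le S^*\le nw$. Cover this interval by a geometric grid with ratio $1+\theta$, which has $O(\delta^{-1}\log n)$ points.

Run the algorithm with $\eta=\theta\varepsilon$ for every grid value $\sigma$, on the same simulated observations, and with $\beta$ divided by the number of grid points. The first case above is valid for every $\sigma>0$, and $\sigma\ge S^*$ was used only to obtain (9). We take the smallest $\sigma$ that passes the test (9). It is at most $(1+\theta)S^*$, so the size is at most $(1+3\theta)(1+\theta)S^*\le(1+\delta)S^*$. ■

## 5. Can We Do with Fewer Simulations?

We now show that the factors $n$, $\delta^{-2}$ and $\min\{1/\varepsilon,W/\sigma\}$ are needed simultaneously. We also show that the first algorithm loses only a constant factor in the worst case by reading whole rows. The access model is that of Comment (1), and $m$ is unrestricted.

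**Theorem 8** *Let $\varepsilon\le1/16$, $\delta\le1/24$ and $\sigma$ be positive rationals with $6/\delta\le\sigma\le n/6$, and let $\beta\le1/32$. Consider the basic problem with $n$ hypotheses, unit weights, common error bound $\varepsilon$, and $S^*\le\sigma$. Suppose that on every such instance an algorithm uses at most $s$ simulations and $\ell$ queries, and with probability at least $1-\beta$ returns a predictor with errors at most $(1+\delta)\varepsilon$ and size at most $(1+\delta)\sigma$. Then, for an absolute constant $c>0$,*

$$s\ge c\,n\min\Big\{\frac1\varepsilon,\frac n\sigma\Big\}\frac{\ln(1/\beta)}{\delta^2}\qquad\text{and}\qquad s+\ell\ge c\,n^2\,\frac{\ln(1/\beta)}{\delta^2}.$$

**Proof** *Instances:* Put

$$N=\lfloor n/2\rfloor,\qquad h=\min\Big\{N,\Big\lfloor\frac{\sigma-3}{4\varepsilon}\Big\rfloor\Big\},\qquad\mu=\frac{2(\sigma-3)}h,\qquad\Delta=12\delta\le\frac12.$$

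Then $8\varepsilon\le\mu\le\max\{16\varepsilon,6\sigma/n\}\le1$. We call $H_1,\dots,H_N$ the *main* hypotheses, and $h$ further ones *bystanders*.

A *shared* observation has one or two main hypotheses as its *owners*, and the set of owners is its *type*. It has probability $\alpha$ under each owner, probability $4\varepsilon\alpha/(\mu N)$ under each bystander, and probability $0$ otherwise. The *mass* of a type is $\alpha$ times the number of its observations. Every column is filled up to sum $1$ by *private* observations, which have probability $\alpha$ in this column and $0$ elsewhere.

In instance $P^0$, each single type $\{i\}$ has mass $\mu/2$, and each pair $\{i,j\}$ has mass $\mu/(2(N-1))$. Under a bystander, the singles have total probability $2\varepsilon$ and the pairs have total probability $\varepsilon$.

Instance $P^i$, for $1\le i\le N$, arises as follows. For every $j\ne i$ we remove a fraction $\Delta$ of the mass of $\{i,j\}$, and add the removed amount to both $\{i\}$ and $\{j\}$. Every main hypothesis still gives probability $\mu$ to the shared observations. For a bystander this probability becomes $3\varepsilon+2\varepsilon\Delta/N\le4\varepsilon$.

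All masses are rational, so a common $\alpha$ makes all counts integral. Rows of zeros make $m$ equal in all instances. Note that the row belonging to a type is the same in every instance.

*The instances satisfy $S^*\le\sigma$:* Discard every hypothesis of likelihood $0$, and discard the bystanders on all pairs. In $P^i$, also discard them with probability $\Delta/(1+\Delta)$ on type $\{i\}$. The bystanders then have error exactly $\varepsilon$, and the other hypotheses have error $0$.

The expected number of hypotheses kept is at most $2+\frac{h\mu}2(1+\frac\Delta{N-1})\le\sigma$ under a main hypothesis. It is at most $2+4\varepsilon h\le\sigma$ under a bystander, and it is $1$ under any other hypothesis.

*A good predictor separates the instances:* Let $y_i$ and $y_{ij}$ be the exclusion probabilities of the predictor on types $\{i\}$ and $\{i,j\}$, averaged over the bystanders. Let $\bar y_i$ be the average of $y_{ij}$ over $j\ne i$. Our assumptions give $(1+\delta)\sigma\le(1+2\delta)h\mu/2$.

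If the predictor succeeds on $P^0$, its size under $H_i$ gives $y_i+\bar y_i\ge1-2\delta$. The errors of the bystanders give $\frac1N\sum_i(2y_i+\bar y_i)\le1+\delta$. Hence $\frac1N\sum_iy_i\le3\delta$, and the event $\mathcal E_i=\{y_i\le6\delta\}$ occurs for at least half of the indices $i$.

If the predictor succeeds on $P^i$, then $(1+\Delta)(1-y_i)\le1+2\delta$, which implies $y_i>6\delta$. Therefore

$$\sum_i\Pr\nolimits_0(\mathcal E_i)\ge(1-\beta)N/2\qquad\text{and}\qquad\Pr\nolimits_i(\mathcal E_i)\le\beta.$$

We help the algorithm by announcing whether each simulated observation is shared or private. Let $D_i$ be the Kullback–Leibler divergence $\mathrm{KL}(\Pr_0\|\Pr_i)$ of the transcripts, including the algorithm's random choices. The data processing inequality gives $D_i\ge\Pr_0(\mathcal E_i)\ln(1/\beta)-\ln2$. Since $\beta\le1/32$,

$$\sum_iD_i\ge\frac N4\ln\frac1\beta.\tag{11}$$

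*Information in the transcript:* We bound $\sum_iD_i$ by the chain rule. The divergence between coins with biases $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$.

An announcement is informative only when a bystander is simulated. It then contributes at most $2\varepsilon\Delta^2/N^2$ to each $D_i$.

A query is informative only if it asks whether a main hypothesis owns a shared observation. Call it a *hit* if it names an owner that was not named before for this handle, either by the simulation or by a query. Conditional on the transcript, the type of a handle is distributed proportionally to mass among the types consistent with the transcript.

Let $f_i$ be the relative change in the mass of a type when we pass from $P^0$ to $P^i$. For every type we have $|f_i|\le1/2$ and $\sum_if_i^2\le2\Delta^2$.

Consider a query that is a hit with conditional probability $p$ under $P^0$. If $p\in\{0,1\}$, the answer is determined in all instances and contributes nothing. Otherwise let $A_i$ and $B_i$ be the conditional means of $f_i$ under $P^0$, given a hit and a miss, respectively. Under $P^i$, the odds of a hit are multiplied by $(1+A_i)/(1+B_i)$. The query therefore contributes at most

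$$\frac{p(1-p)(A_i-B_i)^2}{(1+A_i)(1+B_i)}\le4p(A_i-B_i)^2$$

to $D_i$. By Jensen's inequality, $\sum_i(A_i-B_i)^2\le8\Delta^2$. If $J$ is the expected number of hits under $P^0$, we obtain

$$\sum_iD_i\le32\Delta^2J+2\varepsilon\Delta^2s/N.\tag{12}$$

*Counting hits:* A simulated observation is shared with probability at most $\mu$, and it allows at most two hits. Thus $J\le2\mu s$, and (12) is at most $65\Delta^2\mu s$. With (11) and the upper bound on $\mu$, this proves the first claim.

Next consider a handle that has been queried at most $N/2$ times. If no owner is known, the consistent singles have mass at least $\mu N/4$, while the types containing a given hypothesis have mass $\mu$. If one owner is known, its single has mass $\mu/2$, while a given pair has mass $\mu/(2(N-1))$. If two owners are known, no hit is possible. In every case, the next query is a hit with probability at most $4/N$.

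At most $2\ell/N$ handles are queried more than $N/2$ times, and they give at most $4\ell/N$ hits. Hence $J\le8\ell/N$, and (12) is at most $256\Delta^2(s+\ell)/N$. With (11), this proves the second claim. ■

For $\beta\le1/n$ we have $\ln(n/\beta)\le2\ln(1/\beta)$. Hence the simulation count of Theorem 6 is then optimal throughout the range of Theorem 8. For the first algorithm we get the following.

**Corollary 9** *Let $\varepsilon\le1/16$ and $\delta\le1/144$ be positive rationals, $n\ge6/\delta$, and $\beta\le1/n$. Consider the task of finding, with probability $1-\beta$, a feasible predictor with exclusiveness at least $u^*-\delta n$, for unit weights and common error bound $\varepsilon$. Its worst-case cost is $\Theta(n\delta^{-2}\log(1/\beta))$ simulations and $\Theta(n^2\delta^{-2}\log(1/\beta))$ time.*

**Proof** Theorem 4 gives the upper bounds. If $S^*\le n/6$, such a predictor has size at most $(1+6\delta)n/6$. Now apply Theorem 8 with $\sigma=n/6$ and $6\delta$ in place of $\delta$. ■

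## 6. Exact Solutions and Matrix Games

Bergkvist et al. (2006) noticed that a variant with one exclusiveness demand per observation is a flow problem in a lossy network. Such problems now have a strongly polynomial algorithm (Végh, 2017). They doubted that their main problem admits a similar reduction. The next theorem supports their doubt.

For $A\in[0,1]^{a\times b}$, let $\operatorname{val}A=\min_y\max_i\sum_ky_kA_{ki}$, where $y$ ranges over probability vectors. Every matrix game can be scaled into this form.

**Theorem 10** *Fix a rational $\varepsilon\in(0,1)$, and let $a\ge1/(1-\varepsilon)$. From $A$ we can construct, with $O(ab)$ operations, the nonzero entries of an instance with $b+1$ hypotheses, $a+b+1$ observations, unit weights and common error bound $\varepsilon$, such that*

$$S^*=1-\varepsilon+\frac\varepsilon a\operatorname{val}A.$$

*For every $\gamma\ge0$, a feasible strategy of size at most $S^*+\gamma\varepsilon/a$ yields a mixed strategy $y$ whose value is at most $\operatorname{val}A+\gamma$.*

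**Proof** The hypotheses are $H_0,\dots,H_b$. Put $\lambda=\varepsilon/(a-1)\le1-\varepsilon$. For $k\le a$, let $p_{k0}=\lambda$ and $p_{ki}=\varepsilon A_{ki}/a$ for $i\ge1$. Each hypothesis has one private observation that takes its remaining probability. This remainder is $1-\varepsilon-\lambda$ for $H_0$, and at least $1-\varepsilon$ for the others.

Suppose that a feasible strategy keeps $H_0$ with probability $y_k$ upon $O_k$, $k\le a$. The error bound for $H_0$ forces $\sum_ky_k\ge1$. Under $H_i$, $i\ge1$, the strategy keeps the target with probability at least $1-\varepsilon$. Thus its size is at least

$$1-\varepsilon+\frac\varepsilon a\max_i\sum_ky_kA_{ki}.\tag{13}$$

Normalizing $y$ to sum $1$ does not increase (13).

Conversely, let $y$ be a probability vector. Keep $H_0$ on its private observation, and with probability $y_k$ on $O_k$, $k\le a$. Keep each other hypothesis only on its private observation, just often enough to make its error $\varepsilon$. This strategy is feasible. It keeps $1-\varepsilon$ hypotheses on average under $H_0$, and its size equals (13). Both claims follow. ■

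The condition on $a$ can be met by repeating rows. Linear programming with rational data reduces in strongly polynomial time to solving matrix games (Adler, 2013), and hypothesis selection is itself a linear program. This gives the following.

**Corollary 11** *For any fixed rational $\varepsilon\in(0,1)$, the exact problem with unit weights and common error bound $\varepsilon$ has a strongly polynomial algorithm if and only if linear programming has one.*

This does not exclude a fast combinatorial algorithm for the exact problem. It shows that such an algorithm would solve square matrix games of comparable dimensions equally fast. By the last sentence of Theorem 10, an approximation algorithm with running time polynomial in $\log(1/\delta)$ would also carry over to all matrix games.

## 7. Application Note: Nuisance Parameters and Independent Data

Tests of composite null hypotheses are a common use of numerically computed least favourable priors (Elliott et al., 2015). They are a special case of Theorem 4.

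**Corollary 12** *Let $n$ distributions with evaluable densities be divided into a null family and an alternative family, and suppose that the alternatives can be simulated. For any level $\varepsilon>0$, we can compute a randomized test from $O(n\delta^{-2}\log(n/\beta))$ simulations of alternatives. With probability at least $1-\beta$, it has level $\varepsilon$ under every null distribution, and its smallest power is within $\delta$ of the maximin power at that level.*

**Proof** Let the null family be one group of weight $1$ with error bounds $\varepsilon$. Make each alternative a group of weight $0$ with error bound $1$, and let $I$ be the set of alternatives. Exclusiveness is then the smallest power. ■

Bergkvist et al. (2006) combine several data sources by splitting the error bounds among them. Their rule needs no joint distribution, but it comes without an optimality guarantee.

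If $g$ sources are known to be independent given the hypothesis, the joint matrix is determined, although it has exponentially many rows. A simulation or query for this matrix costs $g$ operations on the individual sources. Theorem 4 therefore finds a feasible combined predictor within $\delta W$ of the joint optimum in time $O(gn^2\delta^{-2}\log(n/\beta))$, with probability at least $1-\beta$.

All our guarantees refer to the given likelihoods and to finitely many hypotheses. They do not account for errors made in estimating $P$ or in replacing a continuous parameter by a grid. We have not optimized the constants or tested the algorithms on data.
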